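# The Exact Price of Additive Noise in Competitive Linear Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded individual signal is to be predicted from samples corrupted by additive noise of variance $\sigma^2$. Existing competitive guarantees compare an algorithm with linear predictors that read the same noisy samples. We compare it with $p$th-order linear predictors that read the clean signal. If the best of these has average square error $q$, we show that the smallest error that can be guaranteed in terms of $p$, $q$ and $\sigma^2$ is an explicit water-filling function $F_p(q)$. A single sequential algorithm attains it within $O(\ln n/n)$, without knowing $q$, $\sigma^2$, the clean predictor or the data length $n$. We also determine the exact guarantee of sequential least squares at every order $m\ge p$, and we extend the bound to switching clean predictors. The main tool converts any filter designed for the $p$th difference into an equally long and equally good filter for any other $p$th-order recursion.**

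***Index Terms*—Additive noise, individual sequences, linear prediction, minimax, subordination, water-filling.**

## I. Introduction

This paper asks how much of the predictability of an individual signal survives observation noise. The signal $x[t]$ is deterministic, with $|x[t]|\le A_x$. We observe $y[t]=x[t]+z[t]$, where $z[t]$ is i.i.d. with mean zero, variance $\sigma^2>0$ and $|z[t]|\le A_z$. A sequential algorithm forms $\hat x[t]$ from $y[1],\dots,y[t-1]$, and its loss is

$$R_n(\hat x)\triangleq E\sum_{t=1}^n(x[t]-\hat x[t])^2 .$$

Kozat and Singer [1] showed that, in this model, sequential least squares comes within $O(\ln n)$ of the best linear predictor applied to the noisy past. That competitor is itself handicapped by the noise, so the result does not say whether a predictable signal will be predicted well. One of their experiments [1, Fig. 2(b)] uses stronger competitors, namely linear predictors that read the clean signal, and hands their outputs to the algorithm. What can be guaranteed against such competitors if their outputs are withheld?

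The loss of the best clean predictor of order $p$, chosen in hindsight, is

$$L_n\triangleq\min_{\boldsymbol w\in\mathbb R^p}\sum_{t=p+1}^n\Big(x[t]-\sum_{j=1}^pw_jx[t-j]\Big)^2. \tag{1}$$

Vanishing regret against competitors with clean inputs is generally impossible [2, App. A]. We therefore seek the smallest nondecreasing function $F$, depending only on $p$ and $\sigma^2$, for which $R_n/n\le F(L_n/n)+o(1)$ can be achieved uniformly over signals, whatever the bounds $A_x,A_z$ and the noise law. The answer is the function $F_p$ given by $F_p(0)=0$ and, with a parameter $\tau>0$, by

$$q=\frac{\sigma^2}{\pi}\int_0^\pi\Big(\tau-\big(2\sin\tfrac\theta2\big)^{2p}\Big)_+d\theta,\qquad F_p(q)=\sigma^2\big(e^{G(\tau)}-1\big), \tag{2}$$

where

$$G(\tau)\triangleq\frac1\pi\int_0^\pi\ln_+\frac{\tau}{(2\sin\frac\theta2)^{2p}}\,d\theta .$$

The noisy individual-sequence results of [1], [3], [4] bound regret against competitors whose predictions are available to the algorithm. For stationary signals in a known spectral class, minimax prediction by a least favorable spectrum is classical [5], [6], and Lemma 2 below is a calculation of that kind. Exact results for a known smoothness model were obtained for noncausal estimation by Pinsker [7] and for a penalized prediction game in [8]. In our problem the model is unknown and $\boldsymbol w$ is unrestricted.

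The closest work with an unknown model concerns signals that nearly satisfy an unknown differential or difference equation [9]–[11]. Its risk bounds hold up to constant or logarithmic factors. For exact recursions, the best one-sided filters of length $m$ are known to have worst-case noise gain of order $p^2/m$ [11]; see also [12]. We determine the whole tradeoff between clean and noisy loss exactly, for each filter length and for arbitrary nonlinear algorithms. Adapting to the unknown recursion costs only an additive $O(\ln n)$.

The central step is to show that the $p$th difference is the worst recursion for every $q$ and every filter length. The extremal role of $(1-\zeta)^p$ is familiar from integral inequalities for polynomials [13] and from Ruscheweyh's convolution theory [14], to which our Lemma 1 is related. Its proof combines Dirichlet averages [15] with Littlewood's subordination theorem [16].

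Section II treats linear algorithms, then general algorithms, then switching competitors. Section III evaluates the formulas in several cases.

## II. Competing With Clean Predictors

Let $A_y\triangleq A_x+A_z$ and $\Delta(\zeta)\triangleq(1-\zeta)^p$.¹ We use three elementary facts. First, since $z[t]$ is centered and independent of the past, every sequential algorithm satisfies [1]

$$E(y[t]-\hat x[t])^2=E(x[t]-\hat x[t])^2+\sigma^2. \tag{3}$$

Second, if $h(0)=1$, then $\langle\ln|h|\rangle\ge0$ by Jensen's formula. Hence, for every weight $W>0$ with integrable logarithm,

$$\langle|h|^2W\rangle\ge\exp\langle\ln W\rangle . \tag{4}$$

Third, let $\mathcal A$ be the set of polynomials $a$ of degree at most $p$ with $\langle\ln|a|\rangle=0$. Up to a unimodular constant, such a polynomial is a product of $p$ factors $1-\alpha_j\zeta$ or $\zeta-\bar\alpha_j$. Here $|\alpha_j|\le1$, and the list of the $\alpha_j$ is closed under conjugation. In particular, $|a|_1\le2^p$.

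Let $\tilde x$ equal $x$ on $\{1,\dots,n\}$ and zero elsewhere. Let $B_n\triangleq\{1,\dots,n+p\}\setminus\{p+1,\dots,n\}$, which has at most $2p$ elements. Take a minimizer in (1), put $a_w=1-\sum_jw_j\zeta^j$, and divide by $\exp\langle\ln|a_w|\rangle\ge1$. This gives $a\in\mathcal A$ with

$$\sum_{t\notin B_n}(a\tilde x)[t]^2\le L_n,\qquad |(a\tilde x)[t]|\le2^pA_x\ \text{ for all }t. \tag{5}$$

> ¹ Polynomials have real coefficients, and $\zeta$ acts as the unit delay: $(hx)[t]=\sum_kh_kx[t-k]$. Samples before time 1 are taken as zero. We write $\langle f\rangle$ for the mean of $f$ on the unit circle, $\|h\|_\infty$ for the maximum modulus there, $\|h\|_2^2=\langle|h|^2\rangle=\sum_kh_k^2$ and $|h|_1=\sum_k|h_k|$. Also, $(u)_+=\max(u,0)$ and $\ln_+u=(\ln u)_+$. Constants $C_p$ and $C_{p,m}$ depend only on their subscripts and may change from line to line.

### A. Linear Prediction

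Fix an order $m\ge p$ and $\delta>0$, and let $\boldsymbol y[t-1]=[y[t-1],\dots,y[t-m]]^T$. The algorithm of [1, Th. 2] is

$$\hat x_m[t]=\boldsymbol y[t-1]^T\Big(\delta I+\sum_{l=1}^{t}\boldsymbol y[l-1]\boldsymbol y[l-1]^T\Big)^{-1}\sum_{l=1}^{t-1}y[l]\boldsymbol y[l-1].$$

It is known [17]–[19] that, for every sequence bounded by $A_y$ and every $\boldsymbol v\in\mathbb R^m$,

$$\sum_{t=1}^n(y[t]-\hat x_m[t])^2\le\sum_{t=1}^n(y[t]-\boldsymbol v^T\boldsymbol y[t-1])^2+\delta\|\boldsymbol v\|_2^2+mA_y^2\ln\Big(1+\frac{nA_y^2}{\delta}\Big). \tag{6}$$

For a polynomial $b$ with $b(0)=1$, define

$$J(b)\triangleq q\|b\|_\infty^2+\sigma^2\big(\|\Delta b\|_2^2-1\big),\qquad F_{p,m}(q)\triangleq\min_{b(0)=1,\ \deg b\le m-p}J(b). \tag{7}$$

This is a convex program in $m-p$ variables. Since $\|b\|_\infty\ge1$, comparison with $b=1$ shows that we may always restrict it to

$$\|\Delta b\|_2^2\le\|\Delta\|_2^2=\tbinom{2p}{p}\le4^p. \tag{8}$$

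**Theorem 1:** Let $m\ge p\ge1$.

(a) For every $n$, every signal and every noise law in the model,

$$R_n(\hat x_m)\le nF_{p,m}(L_n/n)+mA_y^2\ln\Big(1+\frac{nA_y^2}{\delta}\Big)+C_{p,m}A_x^2+4^p\delta .$$

(b) For every $q\ge0$ and $\epsilon>0$ there is a finite sum of sinusoids with $\limsup L_n/n\le q$ on which, for every noise law in the model with variance $\sigma^2$,

$$\liminf_{n\to\infty}R_n(\hat x_m)/n\ge F_{p,m}(q)-\epsilon .$$

The same lower bound holds for the best fixed $m$th-order predictor applied to $y$.

(c) In particular,

$$F_{p,p}(q)=q+\sigma^2\Big[\tbinom{2p}{p}-1\Big],\qquad F_{p,m}(0)=\sigma^2\Big[\tbinom{m+p}{p}\Big/\tbinom mp-1\Big].$$

Thus $F_{p,m}$ is the exact guarantee of the algorithm of [1] against clean predictors. Although (7) involves only the $p$th difference, the bound covers every $\boldsymbol w\in\mathbb R^p$. The reason is the following lemma, which controls the length, the signal gain and the noise gain of a filter at the same time.

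**Lemma 1:** Let $a\in\mathcal A$, and let $b(0)=1$ and $\deg b\le m-p$. There is a polynomial $h$ with $h(0)=1$ and $\deg h\le m$ such that

$$|h|\le\|b\|_\infty|a|\ \text{ on the unit circle},\qquad\|h\|_2\le\|\Delta b\|_2 .$$

*Proof:* Only $|a|$ on the circle matters, and there $|\zeta-\bar\alpha|=|1-\alpha\zeta|$. So we may assume $a=\prod_{j=1}^p(1-\alpha_j\zeta)$ with $|\alpha_j|\le1$.

Let $(U_1,\dots,U_p)$ be uniform on the probability simplex. We use the Dirichlet-average identity [15]

$$\prod_jv_j^{-1}=E\Big(\sum_jU_jv_j\Big)^{-p},\qquad\operatorname{Re}v_j>0. \tag{9}$$

To check it, expand both sides in powers of $1-v_j$, use $E\prod_jU_j^{k_j}=(p-1)!\prod_jk_j!/(p-1+\sum_jk_j)!$, and continue analytically.

Put $\xi=\sum_jU_j\alpha_j$, and define

$$h(\zeta)\triangleq a(\zeta)\,E\,b(\xi\zeta).$$

Its coefficients are real because $\xi$ and $\bar\xi$ have the same law. Clearly $h(0)=1$ and $\deg h\le m$. Since $|\xi|\le1$, the maximum principle gives the first inequality.

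For the second, define a random function $\omega$ on the open unit disc by

$$\frac1{1-\omega(\zeta)}=\sum_j\frac{U_j}{1-\alpha_j\zeta}.$$

The map $u\mapsto1/(1-u)$ takes the disc onto the half-plane $\operatorname{Re}>1/2$, which is convex. So $\omega$ is an analytic self-map of the disc, and $\omega(0)=0$.

Fix $|\zeta|<1$ and $0\le s<1$. Apply (9) first with $v_j=1-s\alpha_j\zeta$, and then with

$$v_j=\frac{1-s\alpha_j\zeta}{1-\alpha_j\zeta}=s+\frac{1-s}{1-\alpha_j\zeta}.$$

Both choices have positive real parts. In the second, $\sum_jU_jv_j=(1-s\omega)/(1-\omega)$. We obtain

$$a(\zeta)\,E(1-s\xi\zeta)^{-p}=\frac{a(\zeta)}{a(s\zeta)}=E\big[(1-\omega)^p(1-s\omega)^{-p}\big].$$

Comparing coefficients of $s^k$ gives $a(\zeta)E(\xi\zeta)^k=E[(1-\omega)^p\omega^k]$. Multiplying by $b_k$ and summing,

$$h(\zeta)=E\big[(\Delta b)(\omega(\zeta))\big]. \tag{10}$$

Littlewood's theorem [16, Ch. 1] states that $\|f\circ\omega\|_{H^2}\le\|f\|_{H^2}$ whenever $\omega$ is an analytic self-map of the disc fixing $0$. Together with (10) and convexity of the norm, it gives $\|h\|_2\le\|\Delta b\|_2$. □

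*Proof of Theorem 1:* (a) Let $b$ attain (7) at $q=L_n/n$. By (8) and equivalence of norms in finite dimension, $\|b\|_\infty\le C_{p,m}$. Take $a$ from (5) and $h$ from Lemma 1.

The predictor $(1-h)y$ has order $m$, and its weight vector has squared norm $\|h\|_2^2-1\le4^p$. Its error at times $1,\dots,n$ is $h\tilde x+(h-1)z$. By Parseval's identity, its loss is at most

$$\|h\tilde x\|_2^2+n\sigma^2(\|h\|_2^2-1)\le\|b\|_\infty^2\big(L_n+2p4^pA_x^2\big)+n\sigma^2(\|\Delta b\|_2^2-1).$$

The right side is at most $nF_{p,m}(L_n/n)+C_{p,m}A_x^2$. Taking expectations in (6) and using (3) proves (a).

(b) To a finitely supported measure $\mu\ge0$ on $[0,\pi)$, associate the signal

$$x[t]=\sqrt{\mu\{0\}}+\sum_{\theta>0}\sqrt{2\mu\{\theta\}}\cos\theta t .$$

For $h(0)=1$ and $\deg h\le m$, the average loss of $(1-h)y$ on this signal tends to

$$I(h,\mu)\triangleq\int|h(e^{i\theta})|^2d\mu+\sigma^2(\|h\|_2^2-1).$$

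Put $\gamma=F_{p,m}(q)-\epsilon$. We first find a convex set $\mathcal M$ of such measures, all giving $\limsup L_n/n\le q$, with $\sup_{\mu\in\mathcal M}I(h,\mu)>\gamma$ for every $h$.

If $q>0$, let $\mathcal M=\{\mu:\int|\Delta|^2d\mu\le q\}$. Point masses show that $\sup_{\mathcal M}\int|h|^2d\mu\ge q\sup_{0<\theta<\pi}|h/\Delta|^2$. This is infinite unless $h=\Delta b$ for a polynomial $b$. In that case $\sup_{\mathcal M}I\ge J(b)>\gamma$.

If $q=0$, let $a_\eta$ be the polynomial of degree $p$ with $a_\eta(0)=1$ whose zeros are $e^{\pm ij\eta}$ for $1\le j\le p/2$, together with $1$ if $p$ is odd. Let $\mathcal M$ consist of all measures on the arguments of these zeros in $[0,\pi)$, so that $L_n=0$. The supremum is infinite unless $h=a_\eta b$, and then it equals $\sigma^2(\|a_\eta b\|_2^2-1)$. As $\eta\to0$, the quadratic form $\|a_\eta b\|_2^2$ converges to the positive definite form $\|\Delta b\|_2^2$. Their minima subject to $b(0)=1$ therefore converge, and a small $\eta$ suffices.

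In both cases the compact sets $\{h:I(h,\mu)\le\gamma\}$, $\mu\in\mathcal M$, have empty intersection. So there are $\mu_1,\dots,\mu_k$ with $\max_iI(h,\mu_i)>\gamma$ for every $h$. The set

$$\{\boldsymbol r\in\mathbb R^k:\text{for some }h,\ r_i\ge I(h,\mu_i)\text{ for all }i\}$$

is convex and misses $(-\infty,\gamma)^k$. A separating hyperplane gives a convex combination $\mu$ of the $\mu_i$ with $I(h,\mu)\ge\gamma$ for every $h$.

Take the signal associated with this $\mu$. The average losses of fixed predictors are quadratics in the weights, and their coefficients converge to those of the strictly convex quadratic $I(\cdot,\mu)$. Their minima therefore converge, which proves the claim for the best fixed predictor.

For $\hat x_m$, the strong law for bounded martingale differences shows that all sample correlations of $x$ and $z$ converge almost surely to deterministic limits. The limiting correlation matrix of $y$ is at least $\sigma^2I$. So the weights of $\hat x_m$ converge almost surely to a fixed vector. Since $y$ is bounded, the average square error converges almost surely to a value $I(h,\mu)\ge\gamma$. Fatou's lemma completes (b).

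(c) For $m=p$, only $b=1$ is allowed. For $q=0$, note that $\Delta$ divides $h$ exactly when $(h_0,\dots,h_m)$ is orthogonal to all polynomials of degree less than $p$ on $\{0,\dots,m\}$. The least value of $\|h\|_2^2$ with $h_0=1$ is therefore $\big(1-\sum_{k<p}\phi_k(0)^2\big)^{-1}$, where $\phi_k$ are the orthonormal discrete Chebyshev polynomials on this set. By [20, Sec. 2.8],

$$\phi_k(0)^2=\frac{(2k+1)\,m!^2}{(m-k)!\,(m+k+1)!}=c_k-c_{k+1},\qquad c_k\triangleq\frac{m!^2}{(m-k)!\,(m+k)!}.$$

The sum telescopes, and the minimum is $1/c_p=\binom{m+p}p/\binom mp$. □

### B. General Sequential Prediction

We now allow arbitrary sequential algorithms. Ours is the performance-weighted mixture of [1, Th. 1], applied to a countable family with prior weights $\pi_k$ summing to one. Each member is clipped to $[-A_y,A_y]$. Its weight at time $t$ is proportional to $\pi_k\exp(-\mathcal L_k/(8A_y^2))$, where $\mathcal L_k$ is its accumulated square error on $y[1],\dots,y[t-1]$.

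The function $u\mapsto\exp(-(y-u)^2/(8A_y^2))$ is concave for $|u|,|y|\le A_y$. So the mixture's error on $y$ exceeds that of clipped member $k$ by at most $8A_y^2\ln(1/\pi_k)$ [21, Sec. 3.3]. By (3), and because clipping cannot increase the error on $x$,

$$R_n(\text{mixture})\le R_n(\text{member }k)+8A_y^2\ln(1/\pi_k). \tag{11}$$

**Theorem 2:** (a) There is a sequential algorithm $\hat x$, constructed from $p$ and $A_y$ alone, such that for every $n$, every signal and every noise law in the model,

$$R_n(\hat x)\le nF_p(L_n/n)+48(p+1)^2A_y^2\ln n+C_pA_y^2 .$$

(b) Fix $\sigma>0$ and $0<\epsilon<1$. Suppose that either

1. $q>0$ is arbitrary and $A_x$ is sufficiently large, or
2. $A_x>0$ is arbitrary and $q>0$ is sufficiently small.

Then there is a bounded zero-mean noise law of variance $\sigma^2$ with the following property. For all large $n$, every sequential algorithm has

$$R_n\ge(1-\epsilon)\,nF_p(q)$$

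on some signal with $|x[t]|\le A_x$ and $L_n\le\sum_{t=p+1}^n(\Delta x)[t]^2\le nq$.

Part (b) applies even to an algorithm that is told $q$, the noise law and the clean predictor. Its first regime shows that $F_p$ cannot be lowered at any point. Its second shows that the leading constant of $F_p$ at small $q$ is sharp under every fixed amplitude bound on the signal. The proof needs two lemmas.

**Lemma 2:** We have $F_p(q)=\inf_mF_{p,m}(q)$. Moreover,

$$F_p(q)\sim\big((2p+1)q\big)^{\frac1{2p+1}}\Big(\frac{2p\sigma^2}{\pi}\Big)^{\frac{2p}{2p+1}}\quad\text{as }q\to0, \tag{12}$$

$$F_p(q)=q+\sigma^2\Big[\tbinom{2p}p-1\Big]\quad\text{for }q\ge\sigma^2\Big[4^p-\tbinom{2p}p\Big]. \tag{13}$$

*Proof:* Let $q>0$, take $\tau$ from (2), and put $S=\sigma^2(\tau/|\Delta|^2-1)_+$. Then $\langle|\Delta|^2S\rangle=q$ and $\langle\ln(1+S/\sigma^2)\rangle=G(\tau)$. By (4), every $b$ with $b(0)=1$ satisfies

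$$J(b)+\sigma^2\ge\langle|\Delta b|^2(S+\sigma^2)\rangle\ge\sigma^2e^{G(\tau)}. \tag{14}$$

Let $b_*$ be the outer function with $b_*(0)>0$ and $|b_*|^2=e^{G(\tau)}/\max(\tau,|\Delta|^2)$ on the circle. It is bounded and has real coefficients. Since $\langle\ln|\Delta|\rangle=0$, we have $b_*(0)=1$.

The modulus of $b_*$ is maximal wherever $S>0$, and $|\Delta b_*|^2(S+\sigma^2)=\sigma^2e^{G(\tau)}$ almost everywhere. So $b_*$ gives equality throughout (14). Its Fejér means are polynomials with constant term $1$ and no larger supremum norm, and they converge to $b_*$ in $L^2$. This proves the first claim for $q>0$.

As $\tau\to0$, the integrands in (2) and in $G$ are supported near $\theta=0$, where $2\sin(\theta/2)\sim\theta$. Hence

$$q\sim\frac{2p\sigma^2}{\pi(2p+1)}\,\tau^{1+1/(2p)},\qquad G(\tau)\sim\frac{2p}{\pi}\,\tau^{1/(2p)}. \tag{15}$$

This gives (12), and monotonicity then gives the first claim at $q=0$. For $\tau\ge4^p$, we have $q=\sigma^2(\tau-\binom{2p}p)$ and $G(\tau)=\ln\tau$, which is (13). □

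Write $F_p(q,v)$ to display the variance $v=\sigma^2$. By Lemma 2 it is an infimum of linear functions with nonnegative coefficients. It is therefore concave, nondecreasing in each variable, and homogeneous of degree one.

By (8), increasing $v$ by $\eta$ adds at most $4^p\eta$. By concavity, $F_p(q+\eta,v)\le F_p(q,v)+F_p(\eta,v)$. With (12) and (13), these facts give

$$F_p(q+\eta,v+\eta)\le F_p(q,v)+C_p\big(\eta+\eta^{1/(2p+1)}\big),\qquad0<v\le1. \tag{16}$$

**Lemma 3:** For each $n$ there is a family $\mathcal K_n$ of at most $C_pn^{(3p+3)(2p+1)}$ sequential predictors, depending only on $n$, $p$ and $A_y$, such that for every signal and noise law some member has

$$R_n\le nF_p(L_n/n)+C_pA_y^2.$$

*Proof:* By scaling, assume $A_y=1$. Put $\eta=n^{-(2p+1)}$. A member is specified by:

- a polynomial $a'$ from a maximal $\eta$-separated subset of $\mathcal A$ in the norm $|\cdot|_1$;
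- a sequence $d$ supported on $B_n$, with values in $\eta\mathbb Z\cap[-2^p,2^p]$;
- two numbers $q',v'\in\eta\mathbb Z\cap(0,C_p]$, for a large enough $C_p$.

There are at most $(C_p/\eta)^{(p+1)+2p+2}$ choices.

For each choice, fix a polynomial $b$ whose objective in (7), evaluated at $(q',v')$, is at most $F_p(q',v')+\eta$. Take $h$ from Lemma 1 for $a'$ and $b$. The function $h/a'$ is bounded by $\|b\|_\infty$ on the circle, so it acts on $\ell^2(\mathbb Z)$ as a Fourier multiplier. The member predicts with

$$(1-h)y+(h/a')d .$$

The multiplier need not be causal. The predictor is still sequential, because $(h/a')d$ is a fixed real sequence that does not involve the data.

Its error at times $1,\dots,n$ is $(h/a')(a'\tilde x-d)+(h-1)z$. Therefore

$$R_n\le\|b\|_\infty^2\|a'\tilde x-d\|_2^2+n\sigma^2(\|\Delta b\|_2^2-1). \tag{17}$$

Given the signal, take $a$ from (5). Choose $a'$ within $\eta$ of $a$, and choose $d$ within $\eta$ of $a\tilde x$ at each point of $B_n$. Then

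$$\|a'\tilde x-d\|_2\le\sqrt{L_n}+\eta\sqrt n+\eta\sqrt{2p}.$$

Since $L_n\le n$, we get $\|a'\tilde x-d\|_2^2/n\le L_n/n+C_p\eta$. Let $q'$ and $v'$ be the smallest grid points that are at least $\|a'\tilde x-d\|_2^2/n$ and $\sigma^2$, respectively. By (17) and (16),

$$R_n\le nF_p(q',v')+n\eta\le nF_p(L_n/n,\sigma^2)+C_p.\qquad\square$$

*Proof of Theorem 2:* (a) For every $\ell\ge1$, let the members of $\mathcal K_\ell$ predict zero after time $\ell$. Give each the prior weight $1/(\ell(\ell+1)|\mathcal K_\ell|)$, and mix them all. Apply (11) to the member of $\mathcal K_n$ supplied by Lemma 3. The bound follows because $(3p+3)(2p+1)+2\le6(p+1)^2$.

(b) We draw the signal at random and bound the entropy of the observations. Take $\tau$ from (2). For $0<\eta<1$ and $K>1$, let $u[t]$ be a centered stationary Gaussian process, independent of the noise, with spectral density

$$\tilde S=(1-\eta)\,\sigma^2\big(\min(K,\tau/|\Delta|^2)-1\big)_+ .$$

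Its variance is $\nu=\langle\tilde S\rangle$, and $\langle|\Delta|^2\tilde S\rangle\le(1-\eta)q$. By concavity of the logarithm,

$$\Lambda\triangleq\langle\ln(1+\tilde S/\sigma^2)\rangle\ge(1-\eta)\big(G(\tau)-G(\tau/K)\big).$$

Let $x[t]$ be $u[t]$ clipped to $[-A_x,A_x]$. For $s\ge0$, the Gaussian density at $A_x+s$ is at most $e^{-A_x^2/(2\nu)}$ times its value at $s$. Hence

$$\rho^2\triangleq E(x[t]-u[t])^2\le\nu e^{-A_x^2/(2\nu)}.$$

Let the noise be a Gaussian variable conditioned on a symmetric interval and rescaled to variance $\sigma^2$. Let $D$ be its relative entropy with respect to $N(0,\sigma^2)$. It tends to zero as the interval grows. We claim that the parameters can be chosen so that

$$\rho\le\sigma,\qquad\sqrt{(1-\eta)q}+2^p\rho<\sqrt q,\qquad\sigma^2\big(e^{\Lambda-2\rho/\sigma-2D}-1\big)>\big(1-\tfrac\epsilon2\big)F_p(q). \tag{18}$$

In the first regime, take $\eta$ small and $K$ large, then $A_x$ large, then $D$ small.

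In the second, fix $\eta$ and $K$ with $(1-\eta)(1-K^{-1/(2p)})>1-\epsilon/2$, and let $\tau\to0$. Then $\nu=O(\tau^{1/(2p)})$, so $\rho$ vanishes faster than every power of $\tau$. By (15), the conditions hold with $D=0$ for all small $q$. They therefore hold for small $D>0$.

Let $\boldsymbol x,\boldsymbol u,\boldsymbol z,\boldsymbol y$ collect the first $n$ samples. Let $T\succeq\sigma^2I$ be the covariance matrix of $\boldsymbol u+\boldsymbol z$, and let $f$ be the $N(0,T)$ density. The determinant of $T$ is the product of the linear prediction error variances of orders $0,\dots,n-1$. By (4), each is at least $\sigma^2e^\Lambda$, so $\det T\ge(\sigma^2e^\Lambda)^n$.

The density $f$ is that of $\boldsymbol u$ plus independent $N(0,\sigma^2I)$ noise. Conditioning on $\boldsymbol u$ and using joint convexity of relative entropy,

$$\mathrm{KL}(\boldsymbol y\,\|\,f)\le n\Big(D+\frac{\rho^2}{2\sigma^2}\Big).$$

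Since $\boldsymbol y=(\boldsymbol u+\boldsymbol z)+(\boldsymbol x-\boldsymbol u)$, the triangle inequality gives $E\,\boldsymbol y^TT^{-1}\boldsymbol y\ge n(1-\rho/\sigma)^2$. The differential entropy of $\boldsymbol y$ therefore satisfies

$$H(\boldsymbol y)=-E\ln f(\boldsymbol y)-\mathrm{KL}(\boldsymbol y\,\|\,f)\ge\frac n2\Big[\ln(2\pi e\sigma^2)+\Lambda-\frac{2\rho}\sigma-2D\Big]. \tag{19}$$

Now take any algorithm. We may assume that it is deterministic and predicts in $[-A_x,A_x]$, since averaging and clipping cannot increase its loss. Let $\bar R$ be its loss averaged over the random signal. The chain rule, the Gaussian maximum-entropy bound, (3) and concavity give

$$H(\boldsymbol y)\le\sum_{t=1}^n\frac12\ln\big(2\pi e\,E(y[t]-\hat x[t])^2\big)\le\frac n2\ln\big(2\pi e(\sigma^2+\bar R/n)\big).$$

With (18) and (19), this yields $\bar R\ge(1-\epsilon/2)nF_p(q)$.

Finally, a stationary Gaussian process with a spectral density is ergodic. So $n^{-1}\sum_{t=p+1}^n(\Delta x)[t]^2$ converges almost surely to a constant. This constant is at most $(\sqrt{(1-\eta)q}+2^p\rho)^2$, which is less than $q$ by (18).

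Signals violating the required constraint thus have probability $o(1)$. They contribute at most $4A_x^2n\cdot o(1)$ to $\bar R$, uniformly over algorithms. For large $n$, some signal satisfying the constraint has loss at least $(1-\epsilon)nF_p(q)$. □

### C. Switching Linear Prediction

Following [22] and [1], we now let the competitor change its weights. It divides $\{1,\dots,n\}$ into $r+1$ consecutive segments and applies its own vector $\boldsymbol w_i\in\mathbb R^p$ to the clean past in segment $i$.

**Theorem 3:** There is a sequential algorithm $\hat x$, constructed from $p$ and $A_y$ alone, with the following property. For every $n$, signal and noise law in the model, and every clean predictor with $r$ switches and total square error $L$,

$$R_n(\hat x)\le nF_p(L/n)+(r+1)A_y^2\Big[48(p+1)^2\ln\frac n{r+1}+C_p\Big].$$

Hence any $r=o(n)$ switches leave the price of noise unchanged. By Theorem 2(b), the function $F_p$ is again optimal.

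*Proof of Theorem 3:* Consider all finite concatenations of members of $\mathcal K_{\ell_1},\dots,\mathcal K_{\ell_{r+1}}$. Each member runs on the samples of its own segment, and the prediction is zero after the last segment. Give a concatenation the prior weight

$$\prod_{i=1}^{r+1}\frac1{2\ell_i(\ell_i+1)|\mathcal K_{\ell_i}|}.$$

These weights sum to $\sum_{r\ge0}2^{-(r+1)}=1$.

Take the competitor's segment lengths $\ell_i$, and let $L^{(i)}$ be the quantity (1) computed within segment $i$. Then $\sum_iL^{(i)}\le L$. Lemma 3 and (11) give

$$R_n(\hat x)\le\sum_i\ell_iF_p(L^{(i)}/\ell_i)+A_y^2\sum_i\big[48(p+1)^2\ln\ell_i+C_p\big].$$

The result follows because $F_p$ is concave and nondecreasing and the logarithm is concave. □

## III. Examples

For $p=1$, substituting $\tau=2-2\cos\varphi$ with $0<\varphi\le\pi$ in (2) gives

$$q=\frac{2\sigma^2}{\pi}(\sin\varphi-\varphi\cos\varphi),\qquad F_1(q)=\sigma^2\Big[\exp\Big(\frac1\pi\int_0^\varphi\theta\cot\frac\theta2\,d\theta\Big)-1\Big].$$

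The curve starts as $(12\sigma^4q/\pi^2)^{1/3}$ and joins the line $q+\sigma^2$ at $q=2\sigma^2$. Beyond that point, neither longer memory nor nonlinearity improves the worst-case guarantee of first-order least squares.

The stock experiment in [1] uses orders 5 and 15. Suppose a clean fifth-order predictor is exact. By Theorem 1, the worst-case average error of noisy least squares is $251\sigma^2$ at order 5. At order 15 it is $(15504/3003-1)\sigma^2\approx4.16\sigma^2$. The algorithm of Theorem 2 has average error $O(\ln n/n)$.

More generally, $F_{p,m}$ decreases to $F_p$, and the convergence is uniform on $[0,A_x^2]$ by Dini's theorem. So the algorithm of [1], run at a sufficiently high order, comes within any fixed tolerance of the optimal guarantee.

Finally, (12) has the same exponent as Pinsker's bound [7] for noncausal estimation of a signal with $p$ derivatives. In our normalization that bound is

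$$\big((2p+1)q\big)^{\frac1{2p+1}}\Big(\frac{p\sigma^2}{\pi(p+1)}\Big)^{\frac{2p}{2p+1}}.$$

The constant for prediction is larger by the factor $(2p+2)^{2p/(2p+1)}$. Not knowing the recursion adds no further factor.

## IV. Conclusion

We determined the best guarantee that a predictor working from noisy samples can offer against linear predictors that see the clean signal. It is $F_{p,m}$ for least squares of order $m$ and $F_p$ for general algorithms, and $F_p$ also holds against switching competitors. The $p$th difference is a worst-case recursion in each setting.

These functions are exact among guarantees stated in terms of the orders, the clean loss and the noise variance. For a particular non-Gaussian noise law, or for fixed $q$ under a tight amplitude bound, a smaller error may be possible. The mixtures in Theorems 2 and 3 are not designed for computational efficiency.
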